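# Bounding the PIP Loss of Concatenated Meta-Embeddings by a Single Matrix Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted concatenation is a common way of merging several word embeddings into one. Bollegala [2022] analysed it by bounding its pairwise inner product (PIP) loss by a bias, a magnitude variance and a directional variance. We give a short proof of this bias-variance bound that needs no lemma. When the error due to a source is written in the basis of the source on the left and the ideal basis on the right, every variance term can be read off from one identity. The argument covers any number of sources, any weights and any exponents. The printed statement of the bound has two indexing errors, and we show that it is false if read literally. We therefore prove it with the indices corrected, under no additional hypothesis. We also deduce the printed inequality with one extra term, whose constant is optimal.

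## 1 Introduction

Word embeddings trained by different methods carry different information, and a *meta-embedding* merges several such *source* embeddings. One of the easiest constructions rescales the coordinates of the sources and places them side by side. Its quality can be measured by the PIP loss [Yin and Shen, 2018], which compares the inner products between words with those of an ideal embedding.

The main theorem of Bollegala [2022] bounds this loss by three kinds of terms. The bias accounts for the ideal dimensions that are left out. The magnitude variances compare spectra, and the directional variances compare singular vectors. Minimising the bound gives closed-form concatenation weights.

The existing proof works with differences of orthogonal projections, and needs a separate lemma to turn these into the directional variances. However, the matrices in the directional variances are just corners of a change-of-basis matrix. We choose coordinates in which the error is a combination of those corners from the start, so nothing has to be converted.

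**Contributions:** We prove the bias-variance bound for $N$ sources from one entrywise identity and the triangle inequality (Theorem 1, proved in Appendix A). The inequality exactly as printed cannot be proved, because it has counterexamples (§4.1). Theorem 1 is the statement that the original argument yields once its indices are corrected, with the same constants and generality. Corollary 2 retains all five printed terms and supplies an extra term that makes the inequality true.

## 2 Related Work

Yin [2018] and Yin and Shen [2018] introduced the PIP loss and its bias-variance analysis for a single embedding. They start from a classical lemma, for which Yin and Shen refer to Stewart and Sun [1990]. If $[X_0,X_1]$ and $[Y_0,Y_1]$ are orthogonal matrices partitioned alike, then

$$\|X_0X_0^\top-Y_0Y_0^\top\|_F=\sqrt2\,\|X_0^\top Y_1\|_F. \tag{1}$$

They apply (1) along a telescoping sum over the spectral gaps. The idea of telescoping, which we also use, is theirs.

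Bollegala [2022] extended the analysis to concatenation by assigning a block of ideal dimensions to each source, and we keep that assignment. That paper proves (1) twice, by expanding traces and through principal angles. It is the closest work to ours, and we know of no other proof of the bound for concatenation.

Expressing the difference of two matrices through the change of basis between their eigenvectors is a classical device, used by Hoffman and Wielandt [1953] to bound their distance from below. It is also well known that the two off-diagonal corners of an orthogonal matrix have equal Frobenius norms; see Bhatia and Choi [2006] for such questions about normal matrices. We claim neither device as new. Our proof assumes no result from any of these works.

## 3 Meta-Embedding by Concatenation

Throughout, $\|\cdot\|$ is the Frobenius norm, index ranges include both ends, and an empty matrix has norm zero. The vocabulary has $n$ words, and $\alpha\in[0,1]$ is fixed. The ideal embedding and the $N$ sources come from truncated singular value decompositions:

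$$E=U_{\cdot,1:d}\operatorname{diag}(\lambda_1^\alpha,\dots,\lambda_d^\alpha),\qquad E_j=U^{(j)}_{\cdot,1:k_j}\operatorname{diag}(\mu_{j,1}^\alpha,\dots,\mu_{j,k_j}^\alpha).$$

Here $U=[u_1,\dots,u_n]$ and $U^{(j)}$ are $n\times n$ orthogonal matrices. The singular values are nonnegative and nonincreasing, and $K=k_1+\dots+k_N\le d\le n$. Given real weights $C_j=\operatorname{diag}(c_{j,1},\dots,c_{j,k_j})$, the meta-embedding and its PIP loss are

$$\hat E=[E_1C_1,\dots,E_NC_N],\qquad L=\|EE^\top-\hat E\hat E^\top\|.$$

As in the original proof, $E$ may be any matrix of the stated form. Bollegala also describes $E$ as having minimal loss, but does not use this in the proof. An unconstrained minimiser would have $L=0$, since $d\ge K$, and every bound below would then be trivial.

### 3.1 Two Observations

Only two properties of orthogonal matrices are needed. **First**, $\|Y^\top MX\|=\|M\|$ for orthogonal $X$ and $Y$, even when $X\ne Y$. We may therefore use different bases on the two sides of a matrix. **Second**, the rows of an orthogonal matrix have unit length, as do its columns.

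### 3.2 Bias-Variance in Meta-Embedding

Source $j$ is compared with the ideal dimensions $\theta_j+1,\dots,\theta_j+k_j$, where $\theta_j=k_1+\dots+k_{j-1}$. We list the ideal directions starting from this block:

$$X^{(j)}=[u_{\theta_j+1},\dots,u_n,u_1,\dots,u_{\theta_j}].$$

In particular, $X^{(1)}=U$. For $1\le i\le k_j$, let

$$a_{j,i}=\lambda_{\theta_j+i}^{2\alpha},\qquad b_{j,i}=c_{j,i}^2\mu_{j,i}^{2\alpha},\qquad \rho_{j,i}=\big\|U^{(j)\top}_{\cdot,1:i}X^{(j)}_{\cdot,i+1:n}\big\|,$$

and put $a_{j,i}=b_{j,i}=0$ for $i>k_j$. Thus $\rho_{j,i}$ measures how far the first $i$ directions of the source lie outside the span of the $i$ ideal directions assigned to them.

**Theorem 1.** *For any sources and any concatenation weights,*

$$L\le\underbrace{\sqrt{\sum_{i=K+1}^{d}\lambda_i^{4\alpha}}}_{\text{bias}}+\sum_{j=1}^N\Bigg(\underbrace{\sqrt{\sum_{i=1}^{k_j}(a_{j,i}-b_{j,i})^2}}_{\text{magnitude variance}}+\underbrace{\sqrt2\sum_{i=1}^{k_j}(a_{j,i}-a_{j,i+1})\,\rho_{j,i}}_{\text{directional variance}}\Bigg). \tag{2}$$

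*Proof.* See Appendix A. ∎

The proof allows arbitrary real $b_{j,i}$. It therefore covers source weighting, dimension weighting, and sources with different exponents.

To compare (2) with the printed statement, take $N=2$ and write

$$g_i=\lambda_i^{2\alpha}-\lambda_{i+1}^{2\alpha},\qquad \tau_{j,i}=\big\|U^{(j)\top}_{\cdot,1:i}U_{\cdot,i:n}\big\|,$$

with $\lambda_{d+1}^{2\alpha}=0$ as in the original. Theorem 1 of Bollegala [2022] asserts that $L\le S$, where

$$S=\sqrt{\sum_{i=K}^{d}\lambda_i^{4\alpha}}+\sum_{j=1}^2\sqrt{\sum_{i=1}^{k_j}(a_{j,i}-b_{j,i})^2}+\sqrt2\sum_{i=1}^{k_1}g_i\tau_{1,i}+\sqrt2\sum_{i=k_1+1}^{K}g_i\tau_{2,i}. \tag{3}$$

In (2), the bias starts at $K+1$ and the column ranges start at $i+1$, which only tightens the bound. The two substantive corrections are as follows.

1. **Each telescoping sum must end at zero.** The last coefficient for source $j$ is $\lambda_{\theta_j+k_j}^{2\alpha}$, rather than $g_{\theta_j+k_j}$. The original estimate of "Term 2.1" tacitly requires this.
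2. **The second source must be compared with its own block.** Its first $i$ directions correspond to $u_{k_1+1},\dots,u_{k_1+i}$, so their components along $u_1,\dots,u_{k_1}$ count as error. These components are lost in the original estimate of "Term 3".

Alternatively, one can leave (3) untouched and add a single term.

**Corollary 2.** *For two sources,*

$$L\le S+\sqrt2\,\lambda_{k_1+1}^{2\alpha}\,(\rho_{1,k_1}+\rho_{2,k_2}). \tag{4}$$

*Proof.* See Appendix A.1. ∎

The weights enter (2), (3) and (4) only through the same magnitude variances. All three expressions therefore have the same minimising weights, and the weighting methods of Bollegala [2022] are unaffected by the corrections.

## 4 Examples and Comparisons

### 4.1 Effect of the Corrections

**The printed inequality fails.** Let $\alpha=1/2$, $k_1=k_2=k$, $n=d=2k$ and $U=U^{(1)}=U^{(2)}=I$. Choose any spectrum with $2\ge\lambda_1\ge\dots\ge\lambda_{2k}=1$, and set

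$$c_{j,i}=1/k,\qquad \mu_{j,i}=k^2\lambda_{\theta_j+i}.$$

The weights of each source sum to one, as the original setting requires. Both magnitude variances vanish and every $\tau_{j,i}$ equals $1$, so

$$S=1+\sqrt2\,\lambda_1\le1+2\sqrt2<4.$$

On the other hand,

$$EE^\top-\hat E\hat E^\top=\operatorname{diag}(-\lambda_{k+1},\dots,-\lambda_{2k},\lambda_{k+1},\dots,\lambda_{2k}),$$

so $L\ge\sqrt{2k}$. Hence $L>S$ for $k\ge8$, and $L/S$ is unbounded as $k$ grows. The spectrum may be strictly decreasing, so the failure is not caused by ties. Reading $U_{\cdot,i:n}$ as $U_{\cdot,i+1:n}$, or $U^{(2)}_{\cdot,1:i}$ as $U^{(2)}_{\cdot,1:i-k_1}$, only decreases $S$.

**Both corrections are needed.** In this example, the first correction alone adds at most $2\sqrt2$ to $S$, which is insufficient for large $k$. To test the second correction alone, take every $\lambda_i=1$ and let both sources have the leading directions $u_{k+1},\dots,u_{2k}$. Then $g_1=\dots=g_k=0$ and every $\rho_{2,i}=0$. The resulting bound is at most $1$, whereas $L=\sqrt{2k}$.

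**The constants are optimal.** Return to the first example with every $\lambda_i=1$. Then $\rho_{1,k}=0$, $\rho_{2,k}=\sqrt k$ and $L=\sqrt{2k}$, so (2) is an equality. Since $S=1+\sqrt2$ does not depend on $k$, the constant $\sqrt2$ of the extra term in (4) cannot be lowered either.

### 4.2 Comparison against Prior Proofs

After splitting the error by source, the proof of Bollegala [2022] inserts an intermediate matrix with the ideal spectrum and the directions of the source. It estimates the two resulting differences separately and expands one of them into differences of projections. Each of these is then evaluated by lemma (1), which has its own proof by traces or principal angles.

Our proof keeps the split by source and the telescoping of the spectrum. The remaining steps are replaced by identity (5) below, which is checked on a single entry and presents every term in coordinates where its norm is immediate. No intermediate matrix, trace expansion or principal angle is needed. Lemma (1) becomes a by-product: it follows by taking norms in (5) with $A=B=\operatorname{diag}(1,\dots,1,0,\dots,0)$.

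## 5 Conclusion

The bias-variance bound for concatenated meta-embeddings follows from one identity for the change of basis between a source and the ideal embedding. Its printed form needs two corrections, neither of which alters the concatenation weights derived from it.

## 6 Ethical Considerations

This paper is purely mathematical and uses no data. A small PIP loss says nothing about whether an embedding carries social biases.

# Appendix

## A Proof of Theorem 1

Let $A_j=\operatorname{diag}(a_{j,1},\dots,a_{j,n})$ and $B_j=\operatorname{diag}(b_{j,1},\dots,b_{j,n})$. Grouping the columns of $E$ and $\hat E$ by source gives

$$EE^\top-\hat E\hat E^\top=\sum_{i=K+1}^d\lambda_i^{2\alpha}u_iu_i^\top+\sum_{j=1}^N\Delta_j,\qquad \Delta_j=X^{(j)}A_jX^{(j)\top}-U^{(j)}B_jU^{(j)\top}.$$

The first sum is diagonal in the basis $U$, and its norm is the bias. It remains to bound $\|\Delta_j\|$ by the two variances of source $j$.

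Fix $j$ and drop it from the subscripts. The matrix $G=U^{(j)\top}X^{(j)}$ is orthogonal, and $\Delta$ has the same norm as $U^{(j)\top}\Delta X^{(j)}=GA-BG$. We have

$$GA-BG=(A-B)G+\sum_{i=1}^{k}(a_i-a_{i+1})\begin{bmatrix}0&-G_{1:i,\;i+1:n}\\ G_{i+1:n,\;1:i}&0\end{bmatrix}. \tag{5}$$

Indeed, entry $(p,q)$ of (5) is $G_{pq}$ times the telescoping identity

$$a_q-b_p=(a_p-b_p)+\sum_{i=1}^k(a_i-a_{i+1})\,(\mathbf 1_{q\le i}-\mathbf 1_{p\le i}).$$

The term $(A-B)G$ has norm $\|A-B\|$, which is the magnitude variance. In the $i$-th block matrix, the upper corner has norm $\rho_i$ by definition. So does the lower corner: the rows and columns of $G$ are unit vectors, so both corners have squared norm $i-\|G_{1:i,1:i}\|^2$. The block matrix thus has norm $\sqrt2\,\rho_i$. Since $a_i\ge a_{i+1}$, the triangle inequality gives (2). ∎

### A.1 Proof of Corollary 2

The bias in (2) is at most that in (3), and the magnitude variances agree. For the first source, $\rho_{1,i}\le\tau_{1,i}$ gives

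$$\sum_{i=1}^{k_1}(a_{1,i}-a_{1,i+1})\rho_{1,i}\le\sum_{i=1}^{k_1}g_i\tau_{1,i}+\lambda_{k_1+1}^{2\alpha}\rho_{1,k_1}.$$

For the second source, split the columns of $X^{(2)}_{\cdot,i+1:n}$ into two groups. Passing to a submatrix cannot increase the norm, so

$$\rho_{2,i}\le\big\|U^{(2)\top}_{\cdot,1:i}U_{\cdot,k_1+i+1:n}\big\|+\big\|U^{(2)\top}_{\cdot,1:i}U_{\cdot,1:k_1}\big\|\le\tau_{2,k_1+i}+\rho_{2,k_2}.$$

Using $g_{k_1+1}+\dots+g_K+\lambda_{K+1}^{2\alpha}=\lambda_{k_1+1}^{2\alpha}$, we obtain

$$\sum_{i=1}^{k_2}(a_{2,i}-a_{2,i+1})\rho_{2,i}=\sum_{i=1}^{k_2}g_{k_1+i}\,\rho_{2,i}+\lambda_{K+1}^{2\alpha}\rho_{2,k_2}\le\sum_{i=k_1+1}^{K}g_i\tau_{2,i}+\lambda_{k_1+1}^{2\alpha}\rho_{2,k_2}.$$

Substituting the estimates for the two sources into (2) proves (4). ∎
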